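# Receiver Memory Sets the Cost of Synchronization at High Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A codeword of length $N$ starts at one of $A$ equally likely times and must be decoded, with a fixed error probability, by the time it ends. The receiver wakes up once, and until then it has $A^\sigma$ states. We determine how many nats are lost relative to synchronous communication, and find two sharp thresholds in $\sigma$. Below the first, the loss is asymptotically an explicit multiple of $\ln A$, and training becomes optimal as $\sigma\to0$. Between the two, it is of order $\sqrt{\ln A\,\ln(2+N/\ln A)}$. Above the second, it is bounded. The results hold for discrete memoryless channels with positive transition probabilities and a unique capacity-achieving input whose output differs from the noise. They cover $\ln A$ from any positive power of $N$ up to any fixed fraction of the largest value at which capacity is achievable.

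## I. Model and Review of Results

We use the channel model of Tchamkerten, Chandar and Wornell [1]. A discrete memoryless channel $Q(y|x)$ has finite alphabets $\mathcal X,\mathcal Y$ and an idle input $\star\in\mathcal X$. We write $Q_x=Q(\cdot|x)$. A message $m$, uniform on $\{1,\dots,M\}$, is sent as a codeword $c_1(m),\dots,c_N(m)$. Transmission starts at a time $\nu$ that is uniform on $\{1,\dots,A\}$ and independent of $m$. At all other times the input is $\star$.

The receiver reads the outputs $Y_1,Y_2,\dots$, stops at a time $\tau$, and declares $\hat m$. As in [4]–[6], we impose a deadline: *success* means that $\hat m=m$ and $\tau\le\nu+N-1$. We fix $\varepsilon\in(0,1)$ and require success with probability at least $1-\varepsilon$.

For an input distribution $P$, let $PQ$ be the output distribution and $I(P)$ the mutual information. Put
$$D(P)=D(PQ\|Q_\star),\qquad V(P)=\sum_xP(x)\,\mathrm{Var}_{Q_x}\!\Big[\ln\frac{Q_x}{PQ}\Big].$$
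Let $C=\max_PI(P)$, and let $\alpha_\circ=\max_xD(Q_x\|Q_\star)$ be the synchronization threshold of [1].

**Definition 1 (Regular channel).** A channel is *regular* if all $Q(y|x)$ are positive, the capacity-achieving input $P^*$ is unique, and $\mu=P^*Q$ differs from $Q_\star$.

Every positive channel with two or more inputs and linearly independent rows is regular. All channels below are regular, so $C$, $V=V(P^*)$ and $D^*=D(P^*)$ are positive.

Let $M^*(N)$ be the largest size of a synchronous code of length $N$ with average error probability at most $\varepsilon$. With $\Phi$ the standard normal distribution function, [9, Cor. 54] and [10, Thm. 1] give
$$\ln M^*(N)=G(N)+\tfrac12\ln N+O(1),\qquad G(N)=NC+\sqrt{NV}\,\Phi^{-1}(\varepsilon).\tag{1}$$

When $A=e^{\alpha N}$, the asynchronous capacity is $\max\{I(P):D(P)\ge\alpha\}$ [4], [5]. Rate $C$ is therefore achievable up to $\alpha=D^*$. Polyanskiy [5] showed that the $\sqrt N$ term in (1) also survives for $\alpha<D^*$. Li and Tchamkerten [6, Thm. 4] give the expansion with remainder $O(\ln N)$. Both results hold even if the codeword must be located exactly. Constraints on the receiver's sampling rate are treated in [6], [7].

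Schemes that first detect a preamble and then decode what follows behave differently. Chandar, Tchamkerten and Wornell [2], [3], measuring rate by expected delay, showed that their asynchronism exponent vanishes as the rate approaches $C$.

The two kinds of receiver differ in what they remember. The capacity-achieving receivers decode from samples that arrived before the transmission was detected, whereas a training-based receiver discards those samples. We ask how much has to be kept.

## II. Receivers with Limited Memory

**Definition 2 ($S$-state receiver).** An *$S$-state receiver* has two parts.

i. A *front end* holds a state $Z_i=f_i(Z_{i-1},Y_i)\in\{1,\dots,S\}$, with $Z_0=1$. It *triggers* at the first time $T\ge1$ at which $Z_T$ lies in a prescribed set $\mathcal W_T$.

ii. A *decoder* is given $T$ and $Z_T$, and then reads $Y_{T+1},Y_{T+2},\dots$ It has unlimited memory and must stop by time $T+N$.

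The maps $f_i$ and the sets $\mathcal W_i$ are arbitrary and may depend on the codebook. The time limit in ii. prevents the receiver from triggering at once and staying awake.

Let $M^*(N,A,S)$ be the largest number of messages that can be sent to such a receiver. The *cost of synchronization* is
$$\Delta=\ln M^*(N)-\ln M^*(N,A,S).$$
It is nonnegative, since revealing $\nu$ can only help.

Let $B(x|y)=P^*(x)Q(y|x)/\mu(y)$ be the backward channel. We call the vector $\bar y=B(\cdot|y)$ the *reduced output*. It is the minimal sufficient statistic of $y$ under $P^*$. Let $H^*$ be the entropy of $\bar Y$ when $Y\sim\mu$. Positivity of $Q$ gives $H^*>C$. Define
$$\sigma_1=\frac C{D^*},\qquad\sigma_2=\frac{H^*}{D^*},\qquad\Gamma(\sigma)=\min_{P:\ I(P)\le\sigma D(P)}\frac{C-I(P)}{D(P)},$$
where the ratio is $+\infty$ if $D(P)=0$.

**Theorem 1.** *Let $Q$ be regular, and fix $\varepsilon,\theta\in(0,1)$ and $\sigma>0$. Let $a=\ln A$ satisfy*
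$$N^\theta\le a\le(1-\theta)D^*N,\tag{2}$$
*and let $S=\lceil A^\sigma\rceil$. As $N\to\infty$:*

*i. if $\sigma<\sigma_1$, then $\Delta=(\Gamma(\sigma)+o(1))\,a$, with $\Gamma(\sigma)>0$;*

*ii. if $\sigma_1<\sigma<\sigma_2$, then $\Delta=\Theta\big(\sqrt{a\ln(2+N/a)}\big)$;*

*iii. if $\sigma>\sigma_2$, then $\Delta=O(1)$.*

*If $S$ is unrestricted, then $\Delta=O(1)$ for all $0\le a\le(1-\theta)D^*N$.*

Call a scheme *training-based* if its decoder does not use $Z_T$. For these schemes we allow $T$ to be any stopping time, with no memory limit, and we place no restriction on the codewords.

**Corollary 1.** *For a regular channel, under (2), the least cost of a training-based scheme is $(C/\alpha_\circ+o(1))\,a$. Moreover,*
$$C/\alpha_\circ-\sigma\le\Gamma(\sigma)\le C/\alpha_\circ .$$
*Thus training is optimal to first order in the limit $\sigma\to0$.*

*Proof.* We have
$$I(P)+D(P)=\sum_xP(x)D(Q_x\|Q_\star)\le\alpha_\circ.\tag{3}$$
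This gives the lower bound on $\Gamma$. The point mass at a symbol $x_\circ$ attaining $\alpha_\circ$ gives the upper bound.

The converse to part i. below is valid for $\sigma=0$. It uses only that $T$ is a stopping time and that the decoder is handed one of $S$ values. The direct part, applied to the point mass at $x_\circ$, produces a training-based scheme. ∎

At exponential asynchronism, $\sigma_1$ is the memory threshold for retaining capacity, and $\sigma_2$ is the threshold for retaining the dispersion term. Above $\sigma_2$ the whole expansion (1) is retained. For the binary symmetric channel with crossover probability $0.1$ and $\star=0$, training costs about $0.21\ln A$ nats, $\sigma_1\approx0.72$, and $\sigma_2\approx1.36$.

The middle regime reflects a choice that the front end must make. It can decode what it hears, which takes $C$ nats of memory per sample but requires backing off from capacity. Or it can store the reduced outputs, which takes $H^*$ nats per sample. The main step of the proof shows that no code design avoids this choice. That step also yields a statement with no asynchronism in it.

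**Theorem 2.** *Let $Q$ be regular and $C<R<H^*$. Let $Y^n$ be the output of $Q$ for an input $X^n$. Maximizing over all distributions of $X^n$ and all functions $f$ with at most $e^{nR}$ values,*
$$\max I(X^n;f(Y^n))=nC-\Theta\big(\sqrt{n\ln n}\big).$$

The closest result we know is Liu's solution of Cover's relay problem [11]. There, when relay and destination have identical channels, the critical relay rate is a conditional entropy of a reduced output. When the destination has no observation of its own, the critical rate is simply $C$ [11, Example 1]. Theorem 2 shows that an entropy threshold reappears in that case at second order.

Our proof perturbs the output slightly to rule out concentration of a likelihood ratio, in the spirit of Eldan and Lee [12]. It also uses independent samples from the posterior, a standard device in spin glass theory [13].

### Preliminaries

Throughout, $N$ is large, and $c,K$ are positive constants that may change from line to line. They do not depend on $N$, $A$ or the scheme. Unmarked norms are $\ell_1$ norms. We put
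$$w(x,y)=Q(y|x)/\mu(y),\qquad\psi=\sqrt{a\ln(2+N/a)}.$$
By (2), $\ln^2N=o(\sqrt a)$ and $\psi=o(a)$.

Recall that $D(Q_x\|\mu)\le C$ for all $x$, with equality on the support $\mathcal X_0$ of $P^*$. We also use
$$I(P)\le C-c\|P-P^*\|^2,\qquad|V(P)-V|\le K\|P-P^*\|.\tag{4}$$
The first bound holds near $P^*$ by [10, Lemma 7], and elsewhere by compactness. The second holds because $Q$ is positive.

**Lemma 1.** *(a) For every $P$ and $s\in[0,I(P)]$, some $\tilde P$ satisfies $I(\tilde P)=s$ and $I(\tilde P)+D(\tilde P)\ge I(P)+D(P)$.*

*(b) For every $P$ and all $\sigma,t\ge0$,*
$$tC-\min\{\sigma a,\ tI(P),\ tI(P)+tD(P)-a\}\ge a\Gamma(\sigma).$$

*(c) If $0\le\sigma\le\sigma_1$, then $\sigma+\Gamma(\sigma)\le\sigma_1$.*

*Proof.* For (a), move $P$ along the segment toward the point mass at $x_\circ$. The quantity (3) does not decrease, and $I$ changes continuously to zero.

For (b), call the minimum $\rho$. If $\rho\ge0$, then $t>0$, and we apply (a) with $s=\rho/t$. We get $tD(\tilde P)\ge a$, hence $I(\tilde P)\le\sigma D(\tilde P)$. Therefore $tC-\rho=t(C-I(\tilde P))\ge a\Gamma(\sigma)$.

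If $\rho<0$, then (3) and $\alpha_\circ\ge C$ give
$$tC-\rho\ge\max\{tC,\ a-t(\alpha_\circ-C)\}\ge aC/\alpha_\circ\ge a\Gamma(\sigma).$$

For (c), take $P=P^*$ and $t=a/D^*$ in (b). ∎

For $\sigma<\sigma_1$ the input $P^*$ is infeasible in the definition of $\Gamma$, so $\Gamma(\sigma)>0$.

### Proof of Theorem 1: Direct Parts

Fix $P$ with $D(P)\ge D^*$, a small $\delta>0$ and a large integer $J\ge8$. Set
$$b=\Big\lceil\frac{(1+\delta)a}{JD(P)}\Big\rceil .$$
By (2), we may assume that $(J+3)b\le(1-\theta/2)N$.

Call a block of $b$ outputs *typical* if its type is within $\zeta$ of $PQ$. A block of noise is typical with probability at most $e^{-b(D(P)-O(\zeta))}$. Hence, for small $\zeta$,
$$\mathbb P(\text{some }Jb\text{ consecutive outputs before }\nu\text{ form }J\text{ typical blocks})\le e^{-\delta a/2}.\tag{5}$$
A block produced by i.i.d. inputs of law $P$ is atypical with probability at most $e^{-cb}$.

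Both schemes below are random. We bound the error probability averaged over the ensemble, which suffices.

**Parts i. and ii.** A codeword consists of a marker of length $\ell=\lceil\ln^2N\rceil$, then $J$ header blocks of length $b$, and then a payload of length $N_1=N-\ell-Jb$.

Choose $x_+,x_-,y_0$ with $Q(y_0|x_+)-Q(y_0|x_-)=4d>0$. The marker is $x_{s_1},\dots,x_{s_\ell}$, where the $s_j$ are independent uniform signs. The marker test *fires at $k$* if
$$\sum_{j=1}^\ell s_j\mathbf 1\{Y_{k+j-1}=y_0\}\ge d\ell .$$
For $k=\nu$, the terms are i.i.d. with mean $2d$. For $k<\nu$, the sign $s_j$ is independent of the earlier signs and of the outputs up to time $k+j-1$. The terms are then martingale differences. By the Azuma–Hoeffding inequality, with probability $1-o(1/N)$ the test fires at $\nu$ and at none of the $2N$ preceding positions.

The front end searches for the marker. When the test fires, it reads the next $J$ blocks, decodes each one, and keeps only the decoded indices. It triggers if all $J$ blocks were typical, and otherwise resumes its search. Outside the event in (5) and the marker failure just bounded, it has not triggered early and is searching when the true marker arrives.

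Each header block uses an i.i.d. $P$ code with $\lceil e^{bI(P)-K_0\psi}\rceil$ words. Shannon's bound says that an i.i.d. code with $M_0$ words has error probability at most
$$\mathbb P(\imath\le\ln M_0+s)+e^{-s}\qquad(s>0),\tag{6}$$
where $\imath$ is the information density of the block. We apply (6) with $s=K_0\psi/2$ and use Hoeffding's inequality. (If $I(P)=0$, there is nothing to decode.) For large $K_0$, the front end triggers at the right time with the right indices, except with probability at most
$$\varepsilon'=\frac{\varepsilon}{2(2+N/a)} .$$

The payload uses an i.i.d. $P^*$ code with error probability $\varepsilon-\varepsilon'$. By (6) and the Berry–Esseen theorem, it can carry
$$N_1C+\sqrt{N_1V}\,\Phi^{-1}(\varepsilon-\varepsilon')-O(\ln N)=G(N)-JbC-O(\sqrt a)$$
nats. Here we used that $\sqrt N\varepsilon'$ and $\sqrt N-\sqrt{N_1}$ are both $O(a/\sqrt N)=O(\sqrt a)$.

The front end stores the indices, one block, the last $\ell$ outputs, and counters. Together with (1), this gives
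$$\Delta\le(1+\delta)\,a\,\frac{C-I(P)}{D(P)}+O(\psi),$$
with a number of states whose logarithm is at most
$$(1+\delta)\,a\,\frac{I(P)+J^{-1}\ln|\mathcal Y|}{D(P)}+o(a).$$

For part ii., take $P=P^*$. For part i., take a minimizer $P$ of $\Gamma(\sigma)$. Lemma 1(c) gives $C/D(P)\le\Gamma(\sigma)+\sigma\le C/D^*$, so $D(P)\ge D^*$ as required. If $I(P)>0$, lower it slightly using Lemma 1(a). This does not decrease $D(P)$, and it makes $I(P)<\sigma D(P)$. Now take $\delta$ small and $J$ large.

**Part iii.** Take $P=P^*$ and draw all codeword symbols i.i.d. from $P^*$. There is no marker.

The front end cuts time into fixed blocks of length $b$. It triggers after a run of $J$ consecutive typical blocks. It stores three blocks verbatim: the current block, the latest atypical block, and the first block of the current run. For the other blocks of the run it stores only the reduced outputs.

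Typical blocks have at most $e^{b(H^*+O(\zeta))}$ distinct reduced sequences. The logarithm of the number of states is therefore at most
$$(1+\delta)\,a\,\frac{H^*+O(\zeta)+3J^{-1}\ln|\mathcal Y|}{D^*}+o(a),$$
which is below $\sigma a$ for suitable $\delta,J,\zeta$.

Let $\mathcal K$ be the set of times in the first block of the triggering run and in the preceding block, if there is one. With probability $1-o(1/N)$, the following all hold:

- the event in (5) does not occur;
- the last complete block before $\nu$, if any, is atypical;
- the first $J$ complete blocks of the codeword are typical.

The triggering run then begins with the block containing $\nu$ or with the next one. Thus
$$\nu\in\mathcal K\subset(\nu-2b,\nu+2b),\qquad\nu\le T\le\nu+(J+1)b.\tag{7}$$

For $k\in\mathcal K$, the decoder computes
$$\Lambda_k=\sum_{i\in\mathcal K,\ i\ge k}\ln\frac{\mu(Y_i)}{Q_\star(Y_i)},\qquad\pi_k=\max_{k'\in\mathcal K}\Lambda_{k'}-\Lambda_k .$$
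At a time $l\le k+N-1$, it gives the hypothesis that $m'$ started at $k$ the score
$$\phi_l(m',k)=\sum_{i=k}^l\ln w(c_{i-k+1}(m'),Y_i)-\pi_k .$$
The stored data suffice, because $w(x,y)=B(x|y)/P^*(x)$ for $x\in\mathcal X_0$.

Put $h=\ln M-\frac12\ln N$. At each time $l=k+N-1$ with $k\in\mathcal K$, the decoder stops and declares $m'$ if two conditions hold:

- $\phi_l(m',k)\ge h$;
- $\phi_l(m',k)>\phi_l(m'',k')$ for all $m''\ne m'$ and all $k'\in\mathcal K$ with $k'\ge k$.

Under (7), these times lie between $T$ and $T+N$.

For $k\ge\nu$, let $W_k$ be the sum of $\ln(\mu/Q_\star)(Y_i)$ over $\nu\le i<k$. For $k<\nu$, let it be the sum of $\ln(Q_\star/\mu)(Y_i)$ over $k\le i<\nu$. Then $W_k=\Lambda_\nu-\Lambda_k$ on $\mathcal K$. On each side of $\nu$, $W$ is a random walk with bounded steps and drift at least $2c_2$, for some $c_2>0$. By Hoeffding's inequality, the nonnegative variable
$$\Xi=\max_{k\ge1,\ |k-\nu|\le2b}\big(c_2|k-\nu|-W_k\big)$$
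has bounded mean. Under (7), we have $\pi_\nu\le\Xi$ and $\pi_k\ge c_2|k-\nu|-\Xi$.

Let
$$\Sigma=\sum_{j=1}^N\ln w(c_j(m),Y_{\nu+j-1}),\qquad v=\Sigma-\Xi-h,\qquad K_2=\max|\ln w|.$$
The true hypothesis has score at least $h+v-K_2j$ at time $\nu+N-1-j$. So if $v\ge0$, an error requires some $m'\ne m$ and $k\in\mathcal K$ to satisfy
$$\phi_l(m',k)\ge h+(v-K_2|k-\nu|)^+,\qquad l=\min\{k,\nu\}+N-1 .\tag{8}$$

Condition on the true codeword and all outputs. The other codewords remain i.i.d. $P^*$. Every sum in (8) includes the outputs at times $\nu+2b,\dots,\nu+N-2b-1$, of which there are at least $N/2$. With probability $1-e^{-cN}$, at least $cN$ of them are symbols $y$ for which $w(\cdot,y)$ is not constant on $\mathcal X_0$.

On that event, let $\Sigma_0$ be the sum of the terms $\ln w$ in the score of a wrong codeword. As in [8, Lemma 47], change the law of its symbols to $B(\cdot|Y_i)$. For every real $u$,
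$$\mathbb P(\Sigma_0\ge u)=\mathbb E_B\big[e^{-\Sigma_0};\Sigma_0\ge u\big]\le Ke^{-u}/\sqrt N,$$
because the Berry–Esseen theorem gives every unit interval probability at most $K/\sqrt N$ under the new law.

Since $Me^{-h}=\sqrt N$, a union bound shows that (8) has conditional probability at most
$$K\sum_k\exp\big(\Xi-c_2|k-\nu|-(v-K_2|k-\nu|)^+\big)\le K_3e^{\Xi-c_3v}.$$
Here $c_3=\min\{1,c_2/(2K_2)\}$, and we used $z^+\ge c_3z$. Taking $K_3\ge1$ makes this a bound on the conditional error probability when $v<0$ as well.

Let $E$ be an independent exponential variable of mean one, and put $\Xi'=\Xi+(\Xi+\ln K_3+E)/c_3$. The error probability is at most
$$\mathbb E\min\{1,K_3e^{\Xi-c_3v}\}+o(1/N)=\mathbb P(\Sigma\le h+\Xi')+o(1/N).$$
The terms of $\Sigma$ are i.i.d. with mean $C$ and variance $V$. The last $N-2b$ of them are independent of $\Xi'$ and the first $2b$ terms. Applying the Berry–Esseen theorem to them gives
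$$\mathbb P(h<\Sigma\le h+\Xi')\le K(1+\mathbb E\,\Xi')/\sqrt N .$$
The error probability is thus at most $\Phi((h-NC)/\sqrt{NV})+K/\sqrt N$. This is at most $\varepsilon$ when $h\le G(N)-K'$ for a large constant $K'$. By (1), $\Delta=O(1)$.

The bound holds for each value of $\nu$. The ensemble designed for the largest $A$ allowed by (2) therefore works for all smaller $A$. This proves the last sentence of Theorem 1. ∎

### Proof of Theorem 2

The following lemma also drives the converse to part ii. Roughly, it says that either the output distribution is visibly different from a product distribution, or compression destroys a linear amount of information.

**Lemma 2.** *For every $\delta>0$ there are $c_1,K_1>0$ such that the following holds for all large $n$ and all $1\le\lambda\le n^{1/4}$. Let $X$ be a random sequence in $\mathcal X^n$ whose values all have one type $P$, with $\|P-P^*\|\le c_1$. Let $Y$ be its channel output. Let $X-Y-Z$ be a Markov chain with law $p$, in which $Z$ takes at most $e^{n(H^*-\delta)}$ values. Put*
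$$L_1=\ln\frac{p(Y)}{(PQ)^n(Y)},\qquad L_2=\ln\frac{p(X|Y)}{p(X|Z)} .$$
*Then*
$$\mathbb P\big(L_1\ge c_1\sqrt{n\lambda}\big)\ge c_1\qquad\text{or}\qquad\mathbb P(L_2\ge c_1n)\ge e^{-K_1\lambda}.\tag{9}$$

*Proof.* In this proof $K$ depends only on $Q$. We choose, in order, a large integer $r$, a small $\zeta$, and a much smaller $c_1$. Put $\xi=1/r$ and $\eta=\sqrt{\lambda/n}$. Suppose that the first alternative in (9) fails.

*Step 1: a perturbation of the channel.* The rows $Q_x$, $x\in\mathcal X_0$, are linearly independent. Otherwise we could move $P^*$ within its support without changing its output distribution or its mutual information, contradicting uniqueness. So for each $(x,y)$ there are real numbers $\kappa(y'|x,y)$ with
$$\sum_{y'}\kappa(y'|x,y)\frac{w(x',y')}{w(x',y)}=B(x|y)-\mathbf 1\{x'=x\}\qquad(x'\in\mathcal X_0).$$
Averaging over $x'\sim B(\cdot|y)$ shows that $\sum_{y'}\kappa(y'|x,y)=0$.

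Choose a constant $\kappa_0$ such that $\kappa+\kappa_0\ge0$, and define
$$g(x,y,x')=\sum_{y'}\big(\kappa(y'|x,y)+\kappa_0\big)\Big(\frac{w(x',y')}{w(x',y)}-1\Big).$$
For $x'\in\mathcal X_0$,
$$g(x,y,x')=B(x|y)-\mathbf 1\{x'=x\}+g_0(x',y).\tag{10}$$
Here $g_0$ is the contribution of $\kappa_0$, and it has mean zero under $P^*(x')Q(y|x')$. Let $w_P=Q/(PQ)$, and define $g_P$ like $g$, with the same coefficients but with $w_P$ in place of $w$. Then $|g_P-g|\le Kc_1$.

Form $\tilde Y$ by independently replacing each $Y_j$ by $y'$ with probability $\eta(\kappa(y'|X_j,Y_j)+\kappa_0)$, and keeping it otherwise. The channel $\tilde Q$ from $X_j$ to $\tilde Y_j$ is memoryless and within $K\eta$ of $Q$. Generate $\tilde Z$ from $\tilde Y$ by the kernel $p(z|y)$, and let $\tilde p$ be the law of $(X,\tilde Y,\tilde Z)$. Since $Q$ is positive,
$$\mathbb E\,\frac{\tilde Q^n(\tilde Y|X)}{Q^n(\tilde Y|X)}\le(1+K\eta^2)^n\le e^{K\lambda},\qquad D(\tilde p\|p)\le K\lambda.\tag{11}$$

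*Step 2: two posterior samples do not agree too often.* Let $\mathrm{ag}(x,x')$ be the fraction of positions in which two sequences agree, and put $\beta=\sum_y\mu(y)\|B(\cdot|y)\|_2^2$. Call a pair $(x,y)$ *$\zeta$-good* if its joint type is within $\zeta$ of $P^*\times Q$. Let
$$\mathcal N_\zeta(x,y)=\{x':(x',y)\text{ is }\zeta\text{-good and }\mathrm{ag}(x,x')\ge\beta+\xi\}.$$
If $(X,Y)$ is $2\zeta$-good and $x'\in\mathcal N_{2\zeta}(X,Y)$, then (10) gives
$$\sum_jg_P(X_j,Y_j,x'_j)\le n(-\xi+K\zeta)\le-n\xi/2 .$$
Writing $w_P^n$ for the product over coordinates, we obtain
$$\mathbb E\big[w_P^n(x',\tilde Y)\,\big|\,X,Y\big]=w_P^n(x',Y)\prod_j\big(1+\eta g_P(X_j,Y_j,x'_j)\big)\le w_P^n(x',Y)\,e^{-\xi\sqrt{n\lambda}/2}.$$

Now $\sum_{x'}p(x')w_P^n(x',Y)=e^{L_1}$. Also, with probability $1-o(1)$, the pair $(X,Y)$ is $2\zeta$-good and $\tilde Y$ differs from $Y$ in at most $\zeta n/2$ positions. In that case $\mathcal N_\zeta(X,\tilde Y)\subset\mathcal N_{2\zeta}(X,Y)$. Since $c_1\le\xi/8$, Markov's inequality shows that
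$$\sum_{x'\in\mathcal N_\zeta(X,\tilde Y)}p(x')\,w_P^n(x',\tilde Y)\le e^{-\xi\sqrt{n\lambda}/4},\tag{12}$$
except with probability $c_1+o(1)$.

Draw $X'$ from $\tilde p(\cdot|\tilde Y)$, independently of everything else given $\tilde Y$. We have
$$\tilde p(x'|y)=p(x')\,w_P^n(x',y)\cdot\frac{\tilde Q^n(y|x')}{Q^n(y|x')}\cdot\frac{(PQ)^n(y)}{\tilde p(y)} .$$
The pair $(X',\tilde Y)$ has the law of $(X,\tilde Y)$, so it is $\zeta$-good with probability $1-o(1)$. Evaluated at this pair, the last two factors have means at most $e^{K\lambda}$ and $1$. Their product is therefore at most $n^2e^{K\lambda}$ with probability at least $1-2/n$. Together with (12), this gives
$$\mathbb P\big(\mathrm{ag}(X,X')\ge\beta+\xi\big)\le c_1+o(1)+n^2e^{K\lambda-\xi\sqrt{n\lambda}/4}\le\xi .$$
Hence $\mathbb E\,\mathrm{ag}(X,X')\le\beta+2\xi$.

*Step 3: a few posterior samples reveal the reduced output.* Let $p_j$ be the conditional law of $X_j$ given $\tilde Y$. Expanding the square,
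$$\frac1n\sum_j\mathbb E\|p_j-B(\cdot|\tilde Y_j)\|_2^2=\mathbb E\,\mathrm{ag}(X,X')-\frac2n\sum_j\mathbb E\,B(X_j|\tilde Y_j)+\frac1n\sum_j\mathbb E\|B(\cdot|\tilde Y_j)\|_2^2 .$$
Each of the last two averages over $j$ is within $K(c_1+\eta)$ of $\beta$. So the left side is at most $3\xi$.

Let $\mathbf X$ consist of $r$ samples from $\tilde p(\cdot|\tilde Y)$, independent of each other and of $\tilde Z$ given $\tilde Y$. Their empirical distribution at coordinate $j$ estimates $B(\cdot|\tilde Y_j)$. Averaged over $j$, the mean squared error is at most $3\xi+1/r=4/r$. Rounding to the nearest reduced output therefore errs on an expected fraction at most $K/r$ of the coordinates. For large $r$, Fano's inequality shows that the reduction of $\tilde Y$ has conditional entropy at most $\delta n/4$ given $\mathbf X$.

Its unconditional entropy is large. Indeed, $L_1\le Kn$ and the first alternative fails, so
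$$D(p_Y\|(PQ)^n)=\mathbb EL_1\le Kc_1n .$$
The average marginal of $Y$ is $PQ$. By data processing, the reduction of $Y$ thus has entropy at least $n(H^*-Kc_1)$. The sequences $Y$ and $\tilde Y$ differ in $o(n)$ positions on average. By Fano's inequality again, the reduction of $\tilde Y$ has entropy at least $n(H^*-\delta/4)$.

It follows that $I(\mathbf X;\tilde Y)\ge n(H^*-\delta/2)$, whereas $I(\mathbf X;\tilde Z)\le n(H^*-\delta)$. Since $H(\mathbf X|\tilde Y)=rH(X|\tilde Y)$ and $H(\mathbf X|\tilde Z)\le rH(X|\tilde Z)$,
$$H(X|\tilde Z)-H(X|\tilde Y)\ge\frac{\delta n}{2r}.$$

*Step 4: return to the original channel.* Regard $L_2$ as a fixed function of $(x,y,z)$. By (11),
$$\mathbb E_{\tilde p}L_2\ge H(X|\tilde Z)-H(X|\tilde Y)-D(\tilde p\|p)\ge\frac{\delta n}{2r}-K\lambda .$$
Positivity of $Q$ gives $L_2\le Kn$. So the event $F=\{L_2\ge\delta n/(4r)\}$ has $\tilde p(F)\ge\delta/(Kr)$. Data processing gives
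$$\tilde p(F)\ln\frac1{p(F)}\le D(\tilde p\|p)+\ln2\le K\lambda .$$
This is the second alternative in (9). ∎

We now prove Theorem 2. Conditioning on the type of $X^n$ changes the mutual information by $O(\ln n)$, so we may assume a single type $P$. If $\|P-P^*\|>c_1$, then (4) gives a linear loss. Otherwise,
$$I(X^n;f(Y^n))=nI(P)-\mathbb EL_1-\mathbb EL_2 .$$
Since $\mathbb Ee^{-L_i}\le1$, the negative part of each $L_i$ has mean at most $1$. Apply Lemma 2 with $\lambda=(\ln n)/(4K_1)$. Either alternative gives $\mathbb EL_1+\mathbb EL_2\ge c\sqrt{n\ln n}$.

In the other direction, (6) and Hoeffding's inequality give a code carrying $nC-K\sqrt{n\ln n}$ nats with error probability at most $1/n$. Take $f$ to be its decoder and apply Fano's inequality. ∎

### Proof of Theorem 1: Converse Parts

In each converse we choose a length $n\le(1-\theta/2)N$. Sort the messages by the type $P'$ of their first $n$ symbols and the type $P''$ of the rest. Classes with fewer than $M/(N+1)^{2|\mathcal X|+1}$ messages have total probability at most $1/N$. So some larger class has success probability at least $1-\varepsilon-1/N$. We keep only that class, which lowers $\ln M$ by $O(\ln N)$.

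We may assume that at least $N$ messages remain. Otherwise the cost is $NC-o(N)$, which exceeds the claimed bounds by (2) and Lemma 1(c).

Write $X_j=c_j(m)$ and $U_j=Y_{\nu+j-1}$. Let $t=(T-\nu+1)^+$. On success, $t\le N$ is the number of codeword symbols heard by the front end. We say that success *forces* an event if the probability of succeeding outside that event is $O(1/N)$. Put $\gamma=K\ln N$, with $K$ large.

We use the Verdú–Han inequality [14]. For disjoint events $\mathcal D_1,\dots,\mathcal D_L$ and distributions $p_1,\dots,p_L,q$,
$$\frac1L\sum_{i=1}^Lp_i\big(\mathcal D_i\cap\{p_i\le Le^{-\gamma}q\}\big)\le e^{-\gamma}\sum_{i=1}^Lq(\mathcal D_i)\le e^{-\gamma}.\tag{13}$$

**Lemma 3.** *Fix positive distributions $\mu_1,\dots,\mu_N$ on $\mathcal Y$, and put $\imath_j=\ln(Q(U_j|X_j)/\mu_j(U_j))$. Fix also polynomially many distributions $q$ on $\mathcal Y^N$. Success forces*
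$$\ln M\le\ln\frac{Q^N(U|X)}{q(U)}+\gamma\quad\text{for each of these }q,\tag{14}$$
$$\ln M\le\ln S+\sum_{j>t}\imath_j+\gamma,\tag{15}$$
$$\ln M+a\le\sum_{j\le t}\ln\frac{Q(U_j|X_j)}{Q_\star(U_j)}+\sum_{j>t}\imath_j+\gamma.\tag{16}$$

*Proof.* Condition on $\nu$ and the outputs before $\nu$. Then (14) follows from (13), and it contains the case $t=0$ of (15).

On $\{t=l\}$ with $l\ge1$, the decision depends only on $(Z_T,U_{l+1},\dots,U_N)$. Given the message, the probability of $t=l$ together with any value of this observation is at most $\prod_{j>l}Q(U_j|X_j)$. Apply (13) with $q=S^{-1}\prod_{j>l}\mu_j$, and sum over $l$. This proves (15).

For (16), remove the conditioning. If $T-\nu+1\le-N$, the decoder stops before $\nu$. The probability of succeeding in this way is at most $1/M\le1/N$. Now fix $l$ with $-N<l\le N$. The $MA$ events
$$\mathcal D_{m,k}=\{T=k+l-1,\ \tau\le k+N-1,\ \hat m=m\}$$
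are disjoint.

Generate an auxiliary output process sequentially. The output at time $T-l+j$ has law $\mu_j$ for $l^+<j\le N$, and every other output has law $Q_\star$. This is well defined because the exceptional times all follow $T$. On $\mathcal D_{m,k}$, consider the likelihood ratio, up to time $k+N-1$, of the true law given $(m,k)$ to this auxiliary law. Its logarithm is the total of the two sums in (16). Apply (13) with $L=MA$, and sum over $l$. ∎

Let $\Sigma'$ be the sum of $\imath_j$ over $j\le n$ with $\mu_j=P'Q$. Let $\Sigma''$ be the sum over $j>n$ with $\mu_j=P''Q$, and put $\Sigma=\Sigma'+\Sigma''$. Given the codeword, these are sums of independent bounded variables, and their laws do not depend on the codeword.

**Lemma 4.** *If $\omega\ge0$ and $\mathbb P(\Sigma\ge u)\ge1-\varepsilon+(\omega-K)/\sqrt N$, then*
$$u\le G(N)-c\,\omega-c\,n\|P'-P^*\|^2+O(1).$$
*The case $n=0$ is allowed.*

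*Proof.* Put $d^2=n\|P'-P^*\|^2+(N-n)\|P''-P^*\|^2$. By (4),
$$\mathbb E\Sigma\le NC-cd^2,\qquad\big|\sqrt{\mathrm{Var}\,\Sigma}-\sqrt{NV}\big|\le Kd .$$
If $V(P'')<V/2$, then $d^2\ge cN$, and Chebyshev's inequality gives $u\le NC-cN$. This suffices, since $\omega=O(\sqrt N)$ and $n\|P'-P^*\|^2\le4N$.

Otherwise $\mathrm{Var}\,\Sigma$ is of order $N$, and the Berry–Esseen theorem gives
$$u\le\mathbb E\Sigma+\sqrt{\mathrm{Var}\,\Sigma}\;\Phi^{-1}(\varepsilon)-c\,\omega+O(1).$$
Finally, $Kd-cd^2\le O(1)-cd^2/2$. ∎

**Part i.** Let $0\le\sigma<\sigma_1$ and $n=\lceil a/D^*\rceil$. In Lemma 3, take $\mu_j=\mu$ for $j\le n$ and $\mu_j=P''Q$ for $j>n$. In (14), use the distributions $(PQ)^l\times\prod_{j>l}\mu_j$, for all $l\le n$ and all types $P$ of length $l$.

Suppose first that $t\le n$, and let $P$ be the type of $X_1,\dots,X_t$ (arbitrary if $t=0$). Given the codeword and a fixed value of $t$, the terms with $j\le t$ have total mean $tI(P)$ in (14), and $tI(P)+tD(P)$ in (16). Each term with $t<j\le n$ has mean at most $C$.

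By Hoeffding's inequality, with probability $1-O(1/N)$ all these sums are within $\sqrt n\ln N=o(a)$ of their means, simultaneously for all values of $t$. So on $\{t\le n\}$, success forces
$$\ln M\le\Sigma''+(n-t)C+\min\{\sigma a,\ tI(P),\ tI(P)+tD(P)-a\}+o(a).$$
By Lemma 1(b), this implies
$$\ln M\le\Sigma''+nC-a\Gamma(\sigma)+o(a).\tag{17}$$

Suppose next that $t>n$. For each $l$, the variable $\exp(-\sum_{n<j\le l}\imath_j)$ has mean one. So with probability $1-O(1/N)$, all these sums are at least $-\gamma$. Then (15) gives $\ln M\le\sigma a+\Sigma''+O(\ln N)$. By Lemma 1(c), this also implies (17).

Thus (17) holds with probability at least $1-\varepsilon-O(1/N)$. Apply Lemma 4 to the last $N-n$ symbols alone. We get
$$\ln M\le G(N-n)+nC-a\Gamma(\sigma)+o(a)=G(N)-a\Gamma(\sigma)+o(a).$$
By (1), this proves the converse to part i.

**Part ii.** Since $\sigma<\sigma_2$, we can choose a small $\delta>0$ with $\sigma D^*<(1-\delta)(H^*-\delta)$. Let $c_1,K_1$ be given by Lemma 2, and set
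$$n=\Big\lfloor\frac{(1-\delta)a}{D^*}\Big\rfloor,\qquad\lambda=1+\frac\theta{4K_1}\ln\frac Nn,\qquad u=\ln M-2\gamma .$$
Then $S\le e^{n(H^*-\delta)}$ and $\lambda\le n^{1/4}$. The quantity $\sqrt{n\lambda}$ is of order $\psi$ and is $O(\min\{n,\sqrt N\})$. It suffices to show that
$$u\le G(N)-c\sqrt{n\lambda}.\tag{18}$$

We may assume that $u\ge G(N)-\sqrt N$, since otherwise (18) holds. By (14), success forces $\Sigma\ge u$. If $\|P'-P^*\|$ exceeds a fixed positive constant, Lemma 4 with $\omega=0$ gives (18). So we may also assume that
$$\|P'-P^*\|\le c_1,\qquad nD(P')\le(1-3\delta/4)\,a .$$

Let $Z=Z_{\nu+n-1}$, continuing the front end's recursion past $T$ if necessary. For each value of $\nu$, the triple $(X_1^n,U_1^n,Z)$ satisfies the hypotheses of Lemma 2. Let $L_1,L_2$ be the corresponding variables. We claim that success forces
$$\Sigma\ge u+\max\big\{0,\ L_1,\ \min\{L_2,cn\}\big\}.\tag{19}$$
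The bound involving $L_1$ is (14), with $q$ the product of the law of $U_1^n$ and $(P''Q)^{N-n}$. For the last bound we distinguish two cases.

*Late trigger, $t\ge n$.* Given $\nu$, the decision is then a function of $(Z,U_{n+1}^N)$. Apply (13) with $q$ the product of the law of $Z$ and $(P''Q)^{N-n}$. Success forces
$$\ln M\le\ln\frac{p(Z|X_1^n)}{p(Z)}+\Sigma''+\gamma=\Sigma-L_1-L_2+\gamma .$$
Since $\mathbb P(L_1<-\gamma)\le e^{-\gamma}$, it forces $\Sigma\ge u+L_2$.

*Early trigger, $t<n$.* Let $\mathcal B$ be the set of $y\in\mathcal Y^n$ for which some initial partial sum of $\ln(P'Q/Q_\star)(y_j)$ exceeds $(1-\delta/2)a$. Hoeffding's inequality gives $(P'Q)^n(\mathcal B)\le e^{-cn}$.

If $U_1^n\notin\mathcal B$, then (16) gives $\Sigma\ge u+\delta a/2$. If $U_1^n\in\mathcal B$, use (14) with $q$ equal to $(P'Q)^n\times(P''Q)^{N-n}$ conditioned on $\mathcal B$. This gives $\Sigma\ge u+cn$, and (19) is proved.

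Now apply Lemma 2. Its first alternative does not depend on $\nu$. If it holds, put
$$F=\{L_1\ge c_1\sqrt{n\lambda}\},\qquad\ell=c_1\sqrt{n\lambda}.$$
Otherwise the second alternative holds for every $\nu$, and we put
$$F=\{L_2\ge c_1n\},\qquad\ell=c\min\{n,\sqrt N\},$$
with $c$ small. In this case $\mathbb P(F)\ge c(n/N)^{\theta/4}$. Also $\ell\ge c\sqrt n\,(N/n)^{\theta/2}$, because $n\ge cN^\theta$.

In both cases, success forces $\Sigma\ge u+\ell\mathbf 1_F$ by (19), and
$$\ell\,\mathbb P(F)\ge c\sqrt{n\lambda},\qquad\mathbb P(F)\ge cn/N,\qquad\ell=O(\sqrt N).\tag{20}$$
Consequently,
$$\mathbb P(\Sigma\ge u)\ge1-\varepsilon-O(1/N)+\mathbb P(F,\ u\le\Sigma<u+\ell).\tag{21}$$

It remains to bound the last term. By (21) and Chebyshev's inequality, $\mathbb E\Sigma\ge u-K\sqrt N$. We also have $\mathbb E\Sigma\le NC\le u+K\sqrt N$. Hence $|u-\mathbb E\Sigma|\le K\sqrt N$. By (4), $P''\to P^*$, so $\mathrm{Var}\,\Sigma''$ is of order $N$.

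Since $\mathrm{Var}\,\Sigma'\le Kn$, Chebyshev's inequality and (20) show that, for a large constant $K_0$, the event
$$F'=F\cap\big\{|\Sigma'-\mathbb E\Sigma'|\le K_0\sqrt N\big\}$$
has probability at least $\mathbb P(F)/2$.

The sum $\Sigma''$ is independent of the message, of $\nu$, and of the outputs before time $\nu+n$. It is therefore independent of $(F',\Sigma')$. On $F'$, the condition $u\le\Sigma<u+\ell$ places $\Sigma''$ in an interval of length $\ell$ within $O(\sqrt N)$ of its mean. The Berry–Esseen theorem gives
$$\mathbb P(F,\ u\le\Sigma<u+\ell)\ge\frac{c\,\ell\,\mathbb P(F)-K}{\sqrt N}.$$
By (20) and (21), Lemma 4 applies with $\omega=c\sqrt{n\lambda}$. This proves (18) and completes the proof of Theorem 1. ∎

## Concluding Remarks

For regular channels under (2), the loss of training is essentially the loss incurred by any receiver that remembers little before it wakes up. About $\sigma_1\ln A$ nats of memory remove the first-order loss. About $\sigma_2\ln A$ nats are necessary and sufficient to reduce it to a constant.

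We have not determined the constants in parts ii. and iii., or the order of the cost at the two thresholds themselves. Channels with zero transition probabilities are not covered, and neither is the expected-delay criterion of [1]–[3].
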